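# Reshuffling in Combined Broadcast and Incremental Optimization over Fixed Point Sets: Sharp Rates under an Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iiduka and Hishinuma combined broadcast and incremental steps to minimize a sum of smooth, strongly convex functions over the common fixed points of firmly nonexpansive mappings in a Hilbert space. They proved strong convergence, without a rate, for a fixed processing order, and they left reshuffled orders open. We prove strong convergence for all orders and all vanishing, nonsummable step sizes, and we determine how the order affects the speed. Suppose that the subnetworks have mean size $m$ and size at most $2m$, and that the constraints satisfy a linear error bound with constant $\kappa$. With suitable step sizes, the mean squared error of the $n$th iterate is $O(\theta\kappa^2/n+1/n^2)$. Here $\theta=m$ for a fixed order, $\theta=1$ if each subnetwork is reshuffled, and $\theta=1/m$ if all participants are reshuffled across subnetworks. Examples show that the first two factors are sharp for this algorithm. The third is optimal among all methods: in infinite dimensions, for $\kappa\ge5$ and normalized data, every randomized method with $k$ successive stages of parallel evaluations has worst-case mean squared error at least a constant times $\min\{1,\kappa^2/k\}$.

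**Key words.** broadcast optimization algorithm, error bound, fixed point, incremental gradient method, oracle complexity, random reshuffling

**AMS subject classifications.** 47H09, 65K05, 90C25, 90C60

## 1. Introduction

Consider a network whose participants are an operator, labeled $0$, and users $1,\dots,I$. Put $N:=I+1\ge2$. Participant $i$ holds a smooth function $f^{(i)}$ and a firmly nonexpansive mapping $T^{(i)}$ on a real Hilbert space $H$. Their common task is to

$$\text{minimize } f(x):=\frac1N\sum_{i=0}^I f^{(i)}(x)\quad\text{subject to } x\in X:=\bigcap_{i=0}^I\operatorname{Fix}(T^{(i)}).\tag{1.1}$$

Iiduka and Hishinuma [9] divide the users into subnetworks. The operator broadcasts a point, each subnetwork passes it from user to user, and the operator averages the results with its own update. Each update is a hybrid steepest descent step [21], and the scheme has the string-averaging structure of [5]. Their main theorem [9, Theorem 3.1] gives strong convergence when every $f^{(i)}$ is strongly convex, the order is fixed, and the step sizes satisfy $\lambda_n\to0$, $\sum_n\lambda_n=\infty$, and

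$$\lambda_{n+1}^{-1}\big|\lambda_{n+1}^{-1}-\lambda_n^{-1}\big|\to0.\tag{1.2}$$

This leaves two questions.

(i) Does the method converge if the order is redrawn in each round? This is posed in [9, Remark 3.1 and section 5].

(ii) Does it accelerate the broadcast method, and by how much? The evidence in [9] is numerical, and (1.2) excludes step sizes of order $1/n$.

Three lines of work bear on these questions.

(I) *Deterministic fixed point methods.* Iiduka [8] dispenses with (1.2) for parallel and fixed-order incremental methods with bounded iterates. Varying operators are treated in [1], and a restricted class of varying strings in [6]. Barros et al. [3] obtain rates for Halpern's iteration in $\mathbb R^d$ under Hölder error bounds.

(II) *Randomly sampled constraints.* Under linear regularity, rates are known for independently sampled metric projections [16, 18, 19]. Wang and Bertsekas [18] obtain better bounds for independent sampling than for cyclic sampling.

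(III) *Random reshuffling.* Sharp results are available for smooth sums, also with a common proximal mapping applied once per pass [10, 12]. There each step within a pass has length $O(\lambda_n)$, which fails when every participant applies its own $T^{(i)}$. Large steps are allowed in [2], for a single pass over convex functions with a common minimizer.

We answer both questions. Theorem 3.1 settles (i), removes (1.2), and requires only $f$ to be strongly convex. Its proof is close in spirit to the work in (I).

The main results concern (ii). Assume that each $f^{(i)}$ is strongly convex, that the strings have mean length $m$ and length at most $2m$, and that a linear error bound holds with constant $\kappa$. With the other parameters normalized, Theorem 3.2 gives the following leading terms.

| Order of processing | Mean squared error after $n$ rounds | Sharpness |
|---|---|---|
| fixed, as in [9] | $m\kappa^2/n$ | for this algorithm (Theorem 4.2) |
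| reshuffled within strings | $\kappa^2/n$ | for this algorithm (Theorem 4.2) |
| reshuffled across strings | $\kappa^2/(mn)$ | among all methods with the same number of stages, for $\kappa\ge5$, $n\ge m/\kappa^2$, and $\dim H=\infty$ (Theorem 4.1) |

The broadcast method is the case $m=1$. In the worst case, therefore, a fixed order needs $m$ times more rounds than broadcasting, whereas global reshuffling needs $m$ times fewer. The same three factors appear in a bound on the fixed point residual that requires no error bound. To our knowledge, the rate under global reshuffling and the matching lower bound are new.

Some of the tools have precedents. Exchanging two entries of a random permutation is the stability argument of [13]; see also [2]. The estimate for successive iterates adapts [9, Lemma 3.2] and [17], with an equality in distribution replacing a pathwise one. The lower bound uses the chain and random rotation technique of [4, 14, 20], and chains for the residual of one nonexpansive mapping appear in [15]. Our contribution there is a pair of firmly nonexpansive mappings that hides a long chain while keeping $\kappa$ small.

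Section 2 collects preliminaries, section 3 proves the upper bounds, section 4 proves the lower bounds, and section 5 lists open problems.

## 2. Mathematical preliminaries

### 2.1. Notation

We write $P_D$ for the metric projection onto a closed convex set $D$ and $d(x,D)$ for the distance to it. The average over participants is $\operatorname{av}\alpha^{(i)}:=N^{-1}\sum_{i=0}^I\alpha^{(i)}$. Put

$$A^{(i)}:=\mathrm{Id}-T^{(i)},\qquad r(x):=\big(\operatorname{av}\|A^{(i)}x\|^2\big)^{1/2}.$$

### 2.2. Definitions and propositions

A mapping $T$ is *firmly nonexpansive* if $\|Tx-Ty\|^2+\|(x-Tx)-(y-Ty)\|^2\le\|x-y\|^2$ for all $x,y$. We use the following standard facts.

**Proposition 2.1** (see [7, Chapters 4 and 18]).

(i) *Firm nonexpansivity of $T$ is equivalent to each of the following: $\mathrm{Id}-T$ is firmly nonexpansive; $2T-\mathrm{Id}$ is nonexpansive; $\langle Tx-Ty,x-y\rangle\ge\|Tx-Ty\|^2$ for all $x,y$.*

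(ii) *If $T$ is nonexpansive, $y_j\rightharpoonup y$, and $y_j-Ty_j\to0$, then $Ty=y$.*

(iii) *Let $\varphi$ be $\mu$-strongly convex with $L$-Lipschitz gradient, and put $h:=\nabla\varphi(x)-\nabla\varphi(y)$. Then $\langle h,x-y\rangle\ge\max\{\mu\|x-y\|^2,\|h\|^2/L\}$. For $0<\lambda\le1/L$, the mapping $\mathrm{Id}-\lambda\nabla\varphi$ is $(1-\lambda\mu)$-Lipschitz.*

**Proposition 2.2** (see [9, Proposition 2.6]). *Let $a_n\ge0$ and $a_{n+1}\le(1-t_n)a_n+t_nb_n$, where $t_n\in(0,1]$ and $\sum_nt_n=\infty$. Then $\limsup a_n\le\max\{0,\limsup b_n\}$.*

**Proposition 2.3** (see [11]). *If $Q$ is a nonempty compact convex subset of a Euclidean space and $F$ is a continuous mapping from $Q$ into that space, then some $q\in Q$ satisfies $\langle F(q),q'-q\rangle\le0$ for all $q'\in Q$.*

### 2.3. Main problem

**Problem 2.1.** *Solve* (1.1) *under the following assumptions.*

(A1) *Each $T^{(i)}$ is firmly nonexpansive, and $X\neq\emptyset$.*

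(A2) *Each $f^{(i)}$ has an $L$-Lipschitz gradient, and $f$ is $\mu$-strongly convex.*

For the rates we also assume, as [9] does, that

(A3) *each $f^{(i)}$ is $\mu$-strongly convex.*

Let $x^\star$ be the unique solution and $x_0$ the initial point. Put

$$g^{(i)}:=\nabla f^{(i)}(x^\star),\quad g:=\operatorname{av}g^{(i)},\quad G:=\max_i\|g^{(i)}\|,\quad R:=\max\{\|x_0-x^\star\|,G/\mu\}.$$

Let $B$ be the closed ball with center $x^\star$ and radius $R$. The function $r$ is $1$-Lipschitz and vanishes exactly on $X$. Optimality of $x^\star$ means that

$$\langle g,z-x^\star\rangle\ge0\qquad(z\in X).\tag{2.1}$$

For $\varepsilon\ge0$ and $\kappa\ge1$, we consider the error bound

$$d(x,X)\le\varepsilon+\kappa\, r(x)\qquad(x\in B).\tag{2.2}$$

It is called *linear* if $\varepsilon=0$. In finite dimensions, compactness shows that for every $\varepsilon>0$ it holds with some $\kappa$.

## 3. Algorithm and its convergence analysis

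A *schedule* arranges the participants into $p$ nonempty ordered lists, called *strings*, so that each participant occurs exactly once. Its mean length is $m:=N/p$. It is *balanced* if every string has length at most $2m$.

**Algorithm 3.1.**

*Step 0.* Choose $x_0\in H$ and put $n:=0$.

*Step 1.* Choose a schedule $\pi_n$ and a step size $\lambda_n>0$. Participant $i$ receives a point $u_n^{(i)}$, which is $x_n$ if $i$ heads its string and is the output of its predecessor otherwise. Its own output is

$$x_n^{(i)}:=T^{(i)}\big(u_n^{(i)}-\lambda_n\nabla f^{(i)}(u_n^{(i)})\big).$$

*Step 2.* Let $x_{n+1}$ be the mean of the last outputs of the strings. Increase $n$ by one and return to Step 1.

The method of [9] is the case of a constant schedule in which the operator forms a string by itself. That schedule is balanced if the subnetworks have equal size.

**Theorem 3.1.** *Assume* (A1), (A2), *$\lambda_n\to0$, and $\sum_n\lambda_n=\infty$. For every sequence of schedules, $(x_n)$ and all the sequences $(x_n^{(i)})$ converge strongly to $x^\star$.*

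For the rates, fix a balanced schedule $\pi$. We compare three rules, each with an associated factor $\theta$. Random choices in different rounds are independent.

* (R1) *Fixed order:* $\pi_n=\pi$. Here $\theta:=m$.
* (R2) *Local reshuffling:* each string of $\pi$ is put in uniformly random order. Here $\theta:=1$.
* (R3) *Global reshuffling:* the $N$ participants are assigned to the $N$ places of $\pi$ by a uniformly random permutation. Here $\theta:=1/m$.

Rule (R2) is the one asked about in [9]. Rule (R3) includes the operator in the shuffle and requires that any participant can pass a point to any other.

**Theorem 3.2.** *Assume* (A1)–(A3), *let $\pi$ be balanced, use one of the rules* (R1)–(R3), *and put*

$$n_0:=\frac{48L}{\mu},\qquad\lambda_n:=\frac{12}{\mu m(n+n_0)}.$$

*Then all iterates lie in $B$, and the following hold for all $n\ge0$.*

(i) *If* (2.2) *holds, then, with an absolute constant $C$,*

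$$\mathbb E\|x_n-x^\star\|^2\le C\left(\frac{\theta\kappa^2G^2}{\mu^2(n+n_0)}+\frac{G\varepsilon}{\mu}+\frac{n_0^2R^2}{(n+n_0)^2}\right).\tag{3.1}$$

*The same bound holds for each $x_n^{(i)}$.*

(ii) *No error bound is needed for the following. The quantity $\mathbb E\,r(x_n)^2$ under* (R1) *or* (R2), *and the quantity $\mathbb E\operatorname{av}r(x_n^{(i)})^2$ under* (R3), *are at most $160\,\theta n_0R^2/(n+n_0)$.*

**Remark 3.1.** The step sizes do not depend on $\varepsilon$ or $\kappa$. Suppose that $d(x,X)\le\kappa_0r(x)^q$ on $B$ for some $q\in(0,1)$. Use $r^q\le t^q+t^{q-1}r$ with $t=(\theta/n)^{1/(2-q)}$. Then (3.1) gives $O((\theta/n)^{q/(2-q)}+n^{-2})$ for $n\ge\theta$. This is the exponent found in [3], with $n/\theta$ in place of $n$.

### 3.1. Proof of Theorem 3.1

Throughout section 3 we translate so that $x^\star=0$. When studying one round we drop the index $n$. Write $x$ and $x^+$ for its initial and final points, and $y_1,\dots,y_p$ for the last outputs of the strings. Put

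$$\delta^{(i)}:=\big\|A^{(i)}\big(u^{(i)}-\lambda\nabla f^{(i)}(u^{(i)})\big)\big\|+\lambda\|\nabla f^{(i)}(u^{(i)})\|,$$

$$\Delta:=\big(\operatorname{av}(\delta^{(i)})^2\big)^{1/2},\qquad\gamma:=m\lambda,\qquad Y:=\frac1p\sum_{s=1}^p\|y_s\|^2.$$

**Lemma 3.1.** *If all strings have length at most $\ell$, then*

(i) $\|x^{(i)}-u^{(i)}\|\le\delta^{(i)}$ *and* $\|A^{(i)}u^{(i)}\|\le\delta^{(i)}$;

(ii) $\operatorname{av}\|u^{(i)}-x\|^2\le(\ell-1)^2\Delta^2$ *and* $r(x)\le\ell\Delta$;

(iii) $\displaystyle\|x^+\|^2\le Y\le\|x\|^2-2\gamma\operatorname{av}\langle\nabla f^{(i)}(u^{(i)}),u^{(i)}\rangle-\frac m2\Delta^2+2\gamma\lambda\operatorname{av}\|\nabla f^{(i)}(u^{(i)})\|^2.$

*Proof.* (i) This follows from the triangle inequality and the nonexpansivity of $A^{(i)}$.

(ii) By (i), $\|u^{(i)}-x\|^2\le(\ell-1)\sum_j(\delta^{(j)})^2$, where $j$ runs over the participants before $i$ in its string. Each $j$ occurs for at most $\ell-1$ values of $i$, which gives the first bound. The second follows from $\|A^{(i)}x\|\le\delta^{(i)}+\|u^{(i)}-x\|$ and Minkowski's inequality.

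(iii) Let $a$ and $b$ be the first and second summands of $\delta^{(i)}$. Since $T^{(i)}$ is firmly nonexpansive and fixes $0$,

$$\|x^{(i)}\|^2\le\|u^{(i)}\|^2-2\lambda\langle\nabla f^{(i)}(u^{(i)}),u^{(i)}\rangle+b^2-a^2.$$

Moreover, $b^2-a^2\le2b^2-(a+b)^2/2$. Sum along each string and average over the strings. The inequality $\|x^+\|^2\le Y$ is convexity. ∎

*Proof of Theorem 3.1.* We may assume that $\lambda_n\le1$. Although $m$ may now vary, $\lambda_n\le\gamma_n\le N\lambda_n$. Let $C_1,C_2$ denote constants depending only on $N,L,G$.

We have $\|x_n^{(i)}\|\le\|u_n^{(i)}\|+\lambda_n(L\|u_n^{(i)}\|+G)$. Induction along a string gives

$$\|u_n^{(i)}\|+\|\nabla f^{(i)}(u_n^{(i)})\|\le C_1(1+\|x_n\|).\tag{3.2}$$

Replace $u_n^{(i)}$ by $x_n$ in the inner product in Lemma 3.1(iii). By (3.2) and Lemma 3.1(ii), the error is at most a constant times $\gamma_n(1+\|x_n\|)\Delta_n$. Since $\langle\nabla f(x),x\rangle\ge\mu\|x\|^2+\langle g,x\rangle$, Young's inequality yields

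$$\|x_{n+1}\|^2\le(1-2\mu\gamma_n)\|x_n\|^2-2\gamma_n\langle g,x_n\rangle-\tfrac14\Delta_n^2+C_2\gamma_n^2(1+\|x_n\|^2).\tag{3.3}$$

For large $n$, the right-hand side is at most $(1-\mu\gamma_n)\|x_n\|^2+\mu\gamma_n(2G^2/\mu^2+1)$. Hence $(x_n)$ is bounded.

Fix $\epsilon>0$. We claim that there is $K$ such that $-\langle g,x_n\rangle\le\epsilon+Kr(x_n)$ for all $n$. Otherwise we could select points $z_j$ of the sequence with $-\langle g,z_j\rangle>\epsilon+jr(z_j)$. Then $r(z_j)\to0$, so a weak cluster point $z$ of $(z_j)$ lies in $X$ by Proposition 2.1(ii). It satisfies $\langle g,z\rangle\le-\epsilon$, contrary to (2.1).

Since $r(x_n)\le N\Delta_n$, the claim gives

$$-2\gamma_n\langle g,x_n\rangle-\tfrac14\Delta_n^2\le2\gamma_n\epsilon+4K^2N^2\gamma_n^2.$$

By (3.3) and Proposition 2.2, $\limsup\|x_n\|^2\le\epsilon/\mu$. Thus $x_n\to0$. Finally, $\|x_n^{(i)}\|\le\|x_n\|+NC_1\lambda_n(1+\|x_n\|)\to0$. ∎

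### 3.2. Proof of Theorem 3.2

Put $\nu:=n+n_0$ and $\tau:=\mu\gamma=12/\nu$. Then $\tau\le1/4$ and $\lambda\le\gamma\le1/(4L)$. By Proposition 2.1(iii), the update $W^{(i)}:=T^{(i)}(\mathrm{Id}-\lambda\nabla f^{(i)})$ is $(1-\lambda\mu)$-Lipschitz. Consequently,

$$\|W^{(i)}u-z\|\le(1-\lambda\mu)\|u-z\|+\lambda\|\nabla f^{(i)}(z)\|\qquad(u\in H,\ z\in X).\tag{3.4}$$

Taking $z=0$ shows that $W^{(i)}(B)\subset B$, so all iterates lie in $B$.

In Lemmas 3.2 and 3.3, the point $x\in B$ is fixed, $\mathbb E$ refers to the schedule of one round, and $\sigma:=(\mathbb E\Delta^2)^{1/2}$. The first lemma is the source of the three factors.

**Lemma 3.2.** *Under* (R1) *or* (R2), *$r(x)\le2\sqrt{\theta m}\,\sigma$. Under* (R3),

$$\big(\mathbb E\operatorname{av}r(u^{(i)})^2\big)^{1/2}\le3\sigma,\qquad\big|\mathbb E\operatorname{av}\langle g^{(i)}-g,u^{(i)}\rangle\big|\le2G\sigma.$$

*Proof.* Under (R1), apply Lemma 3.1(ii) with $\ell\le2m$.

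Under (R2), participant $i$ heads its string with probability at least $1/(2m)$, and in that event $\|A^{(i)}x\|\le\delta^{(i)}$. Hence $r(x)^2\le2m\sigma^2$.

Under (R3), fix $i\ne j$ and exchange $i$ and $j$ in the schedule. The new schedule has the same distribution. Marking its quantities with a tilde, we claim that

$$\|u^{(i)}-\tilde u^{(j)}\|\le\delta^{(j)}+\tilde\delta^{(i)}.\tag{3.5}$$

The two points on the left are received at the same place of the schedule. They are equal unless $j$ comes before $i$ in the same original string. In that case, both runs deliver the same point to the original place of $j$. By Lemma 3.1(i), the two outputs at that place differ by at most $\delta^{(j)}+\tilde\delta^{(i)}$. From there to the original place of $i$, both runs apply the same nonexpansive mappings. This proves (3.5).

Let $\sigma_i:=(\mathbb E(\delta^{(i)})^2)^{1/2}$, so that $\operatorname{av}\sigma_i^2=\sigma^2$. From (3.5) and Lemma 3.1(i),

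$$\big(\mathbb E\|A^{(j)}u^{(i)}\|^2\big)^{1/2}\le\sigma_i+2\sigma_j,\qquad\|\mathbb Eu^{(i)}-\mathbb Eu^{(j)}\|\le\sigma_i+\sigma_j.$$

Both bounds also hold for $i=j$. Minkowski's inequality over the pairs $(i,j)$ gives the first assertion. The second follows from

$$\mathbb E\operatorname{av}\langle g^{(i)}-g,u^{(i)}\rangle=\frac1{N^2}\sum_{i,j}\langle g^{(i)},\mathbb Eu^{(i)}-\mathbb Eu^{(j)}\rangle.\qquad∎$$

**Lemma 3.3.** *If* (2.2) *holds, then under each rule*

$$-\mathbb E\operatorname{av}\langle g^{(i)},u^{(i)}\rangle\le G\varepsilon+5G\kappa\sqrt{\theta m}\,\sigma+2\theta\gamma G^2+2\gamma GL\|x\|.$$

*Proof.* Under (R3), we have $\theta m=1$. By (2.1), $-\langle g,u\rangle\le G\,d(u,X)$ for every $u$. Thus (2.2) and Lemma 3.2 bound the left-hand side by $G\varepsilon+3G\kappa\sigma+2G\sigma$.

Under (R1) or (R2), we have $\theta\ge1$. Put $z:=P_Xx$, so that $\|z\|\le\|x\|$. By (3.4),

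$$\|u^{(i)}-z\|\le d(x,X)+2\gamma(G+L\|x\|).$$

By (2.1), $-\operatorname{av}\langle g^{(i)},u^{(i)}\rangle\le G\operatorname{av}\|u^{(i)}-z\|$. Now apply (2.2) and Lemma 3.2. ∎

**Lemma 3.4.** *For every balanced schedule,*

$$Y\le\|x\|^2-\tau\operatorname{av}\|u^{(i)}\|^2-2\gamma\operatorname{av}\langle g^{(i)},u^{(i)}\rangle-\frac m2\Delta^2+4\gamma\lambda G^2,\tag{3.6}$$

$$\operatorname{av}\|u^{(i)}\|^2\ge Y-\tfrac23\|x\|^2-12\gamma^2G^2.\tag{3.7}$$

*Proof.* Put $h:=\nabla f^{(i)}(u^{(i)})-g^{(i)}$. Proposition 2.1(iii) gives

$$\|\nabla f^{(i)}(u^{(i)})\|^2\le2L\langle h,u^{(i)}\rangle+2G^2,\qquad\langle h,u^{(i)}\rangle\ge\mu\|u^{(i)}\|^2.$$

Since $4\lambda L\le1$, Lemma 3.1(iii) implies (3.6).

Put $c:=2\gamma G$ and $\rho:=\|x\|+c$. By (3.4), $\|y_s\|\le\rho$, and $\|y_s\|\le\|u^{(i)}\|+c$ whenever $i$ belongs to string $s$. The length $\ell_s$ of this string satisfies $\ell_s/N\le2/p$. Therefore

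$$\sum_s\frac{\ell_s}N\|y_s\|^2=\rho^2-\sum_s\frac{\ell_s}N(\rho^2-\|y_s\|^2)\ge2Y-\rho^2.$$

Since $\|u^{(i)}\|^2\ge\|y_s\|^2/2-c^2$, we obtain $\operatorname{av}\|u^{(i)}\|^2\ge Y-\rho^2/2-c^2$. Finally, $\rho^2\le\frac43\|x\|^2+4c^2$. ∎

*Proof of Theorem 3.2.* Put $a_n:=\mathbb E\|x_n\|^2$.

(i) Insert (3.7) into (3.6), take the expectation conditional on $x_n$, and apply Lemma 3.3. We use the two estimates

$$10\gamma G\kappa\sqrt{\theta m}\,\sigma-\frac m2\sigma^2\le50\,\theta\kappa^2\gamma^2G^2,$$

$$4\gamma^2GL\|x\|\le\frac\tau{12}\|x\|^2+48\tau^3\frac{L^2}{\mu^2}R^2.$$

Together with $\lambda\le\theta\gamma$ and $\gamma G\le\tau R$, they give

$$(1+\tau)a_{n+1}\le\Big(1+\frac{3\tau}4\Big)a_n+2\gamma G\varepsilon+58\,\theta\kappa^2\gamma^2G^2+60\,\tau^3\frac{L^2}{\mu^2}R^2.$$

Multiply by $\nu(\nu+10)(\nu+11)$ and put $\omega_n:=(\nu+9)(\nu+10)(\nu+11)$. Then, with an absolute constant $C'$,

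$$\omega_{n+1}a_{n+1}\le\omega_na_n+C'\Big(\nu^2\frac{G\varepsilon}\mu+\nu\frac{\theta\kappa^2G^2}{\mu^2}+n_0^2R^2\Big).$$

Sum these inequalities and use $\omega_0a_0\le2n_0^3R^2$ and $\omega_n\ge\nu^3$. This proves (3.1). The assertion about $x_n^{(i)}$ follows from $\|x_n^{(i)}\|\le\|x_n\|+2\gamma G\le\|x_n\|+24R/\nu$.

(ii) Let $\Phi_{\pi',\lambda}$ map the initial point of a round with schedule $\pi'$ to its final point. Since $\ell_s\lambda_n\mu\le1/2$, the Lipschitz constant of $\Phi_{\pi',\lambda_n}$ is at most

$$\frac1p\sum_s(1-\lambda_n\mu)^{\ell_s}\le\frac1p\sum_s\Big(1-\frac23\ell_s\lambda_n\mu\Big)=1-\frac8\nu.$$

All gradients have norm at most $2LR$ on $B$. Hence, for $x\in B$,

$$\|\Phi_{\pi',\lambda_n}x-\Phi_{\pi',\lambda_{n+1}}x\|\le2LRm(\lambda_n-\lambda_{n+1})\le\frac{n_0R}{2\nu^2}.$$

Define $\hat x_0:=x_0$ and $\hat x_{n+1}:=\Phi_{\pi_{n+1},\lambda_n}\hat x_n$. The schedules are independent and identically distributed, so $\hat x_n$ has the same distribution as $x_n$. The distances $b_n:=\|x_{n+1}-\hat x_n\|$ satisfy

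$$b_0\le2R,\qquad b_{n+1}\le\Big(1-\frac8\nu\Big)b_n+\frac{n_0R}{2\nu^2}.$$

Induction gives $b_n\le2n_0R/\nu$. Therefore

$$a_n-a_{n+1}=\mathbb E\big(\|\hat x_n\|^2-\|x_{n+1}\|^2\big)\le4n_0R^2/\nu.$$

Now (3.6) gives

$$\frac m2\mathbb E\Delta_n^2\le a_n-a_{n+1}+2\tau R^2+4\tau^2R^2\le\frac{5n_0R^2}\nu.$$

Under (R1) and (R2), Lemma 3.2 gives $\mathbb E\,r(x_n)^2\le4\theta m\,\mathbb E\Delta_n^2$. Under (R3), it gives $\mathbb E\operatorname{av}r(x_n^{(i)})^2\le16\,\mathbb E\Delta_n^2$, because $r(x_n^{(i)})\le r(u_n^{(i)})+\delta_n^{(i)}$. This proves (ii). ∎

## 4. Optimality of the rates

We call an instance of Problem 2.1 with an initial point *normalized* if (A3) holds and $\mu=L=G=R=1$.

### 4.1. A lower bound for all methods

A *$k$-stage method* requests values $T^{(i)}(y)$, $f^{(i)}(y)$, or $\nabla f^{(i)}(y)$ in $k$ successive stages and then returns a point $\hat x$. The number of requests per stage is bounded, but the bound is arbitrary. The requests of each stage, and the output, are measurable functions of a random seed and the answers from earlier stages. There are no restrictions on communication or computation.

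**Theorem 4.1.** *Let $H$ be separable and infinite-dimensional, and let $N\ge2$, $k\ge1$, and $\kappa\ge5$. For every $k$-stage method there is a normalized instance, with $x_0=0$ and all $f^{(i)}=\frac12\|\cdot\|^2$, that satisfies* (2.2) *with $\varepsilon=0$ and for which*

$$\mathbb E\|\hat x-x^\star\|^2\ge\frac1{2000}\min\Big\{1,\frac{\kappa^2}k\Big\}.$$

Running Algorithm 3.1 for $n$ rounds with balanced schedules takes at most $4mn$ stages. On normalized instances with a linear error bound, Theorem 3.2 under (R3) gives the error $O(\min\{1,\kappa^2/(mn)\})$ as soon as $n\ge m/\kappa^2$. The two bounds then agree up to an absolute constant, uniformly in $N$, $m$, $n$, and $\kappa\ge5$.

*Proof.* Put $J:=\lfloor\kappa^2/24\rfloor\ge\kappa^2/48$, $M:=2\lceil k/J\rceil$, and $D:=MJ\ge2k$. We build a mapping that reveals $M$ constraints one at a time, and then delay each revelation by $J$ stages.

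*Step 1: a retraction.* Let $Z:=\mathbb R^{M+1}$, with standard basis $e_0,\dots,e_M$, and let

$$\Omega:=\{z\in Z:z_0+z_l\ge1\text{ for }l=1,\dots,M\}.$$

The point of least norm in $\Omega$ is $z^\circ:=(M,1,\dots,1)/(M+1)$, and $\|z^\circ\|^2=M/(M+1)$. Define

$$U_lz:=z+\max\{0,1-z_0-z_l\}(e_0+e_l),\qquad U:=U_M\cdots U_1.$$

Each $U_l$ equals $2P_l-\mathrm{Id}$, where $P_l$ is the projection onto the $l$th half-space, so $U$ is nonexpansive. The mapping $U_l$ enforces the $l$th constraint and decreases no coordinate. Hence $U(Z)\subset\Omega$, and $U$ is the identity on $\Omega$. Moreover,

$$l\ge2\ \text{ and }\ z_l=z_{l-1}\quad\Longrightarrow\quad(Uz)_l=z_l.\tag{4.1}$$

Indeed, after $U_{l-1}$ is applied, the zeroth coordinate is at least $1-z_{l-1}=1-z_l$, so $U_l$ does nothing.

*Step 2: the delay.* Let $\mathcal E:=Z^J\times\mathbb R$. For $x=(h_1,\dots,h_J,\xi)$, set

$$\|x\|^2:=\sum_{j=1}^Jw_j\|h_j\|^2+\xi^2,\qquad w_j:=2J+1-j.$$

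Define $\Psi(x):=\big(\frac12\sum_j\|h_j-Uh_J\|^2\big)^{1/2}$ and

$$V_\pm x:=\Big(\frac1{2J}\sum_{j=1}^J(h_j+Uh_J),\ h_1,\dots,h_{J-1},\ \pm\Psi(x)\Big).$$

These two mappings are nonexpansive. To see this, take $x,x'\in\mathcal E$ and put $\zeta_j:=h_j-h'_j$ and $\alpha:=Uh_J-Uh'_J$. The first and last components of $V_\pm x-V_\pm x'$ contribute to its squared norm at most

$$\frac12\sum_j\|\zeta_j+\alpha\|^2+\frac12\sum_j\|\zeta_j-\alpha\|^2\le\sum_j\|\zeta_j\|^2+J\|\zeta_J\|^2.$$

The other components contribute $\sum_{j<J}(w_j-1)\|\zeta_j\|^2$. Since $w_J=J+1$, the total is at most $\sum_jw_j\|\zeta_j\|^2$.

Thus $F_\pm:=(\mathrm{Id}-V_\pm)/2$ are firmly nonexpansive. They vanish on

$$X_0:=\{(z,\dots,z,0):z\in\Omega\}.$$

Their last components are $(\xi\mp\Psi(x))/2$. Comparing $x$ with $(Uh_J,\dots,Uh_J,0)\in X_0$ gives

$$d(x,X_0)^2\le\xi^2+4J\Psi(x)^2\le8J\big(\|F_+x\|^2+\|F_-x\|^2\big).\tag{4.2}$$

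For $1\le l\le M$, $1\le j\le J$, and $a=(l-1)J+j$, call $x[a]:=(h_j)_l$ the $a$th *chain coordinate* of $x$. Call the remaining coordinates *free*. For $1\le b\le D$, we have

$$x[a]=x[b]\text{ for all }a\ge b\quad\Longrightarrow\quad(F_\pm x)[a]=0\text{ for all }a>b.\tag{4.3}$$

Indeed, let $a=(l-1)J+j>b$. If $j\ge2$, then $(V_\pm x)[a]=x[a-1]=x[a]$. If $j=1$, then $l\ge2$, and the numbers $(h_1)_l,\dots,(h_J)_l$ and $(h_J)_{l-1}$ all equal $x[b]$. By (4.1), $(V_\pm x)[a]=x[b]=x[a]$.

*Step 3: insensitivity to small coordinates.* For $\eta>0$, let $Q$ be the set of $q\in\mathcal E$ whose free coordinates vanish and which satisfy $|q[a]|\le2a\eta$ for all $a$. Say that $q\in Q$ *fits* $x$ if

$$\langle F_\pm(x-q),q'-q\rangle\le0\qquad(q'\in Q).$$

This condition does not depend on the sign, since $F_+$ and $F_-$ differ only in their last component. By Proposition 2.3, some $q$ fits $x$. Define $\widetilde F_\pm x:=F_\pm(x-q)$.

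Suppose that $q$ and $q'$ fit $x$ and $x'$, and let $v$ and $v'$ be the resulting values. Then $\langle v-v',q-q'\rangle\ge0$, so

$$\langle v-v',x-x'\rangle\ge\langle v-v',(x-q)-(x'-q')\rangle\ge\|v-v'\|^2.$$

Hence $\widetilde F_\pm$ are well defined and firmly nonexpansive. They vanish on the closed convex set $X_1:=X_0+Q$. Applying (4.2) at $x-q$ gives

$$d(x,X_1)^2\le8J\big(\|\widetilde F_+x\|^2+\|\widetilde F_-x\|^2\big).\tag{4.4}$$

Let $\Pi_b$ be the orthogonal projection that sets the chain coordinates beyond the $b$th to zero. We claim that

$$|x[a]|\le\eta\text{ for all }a\ge b\quad\Longrightarrow\quad\widetilde F_\pm x=\Pi_b\widetilde F_\pm\Pi_bx.\tag{4.5}$$

Let $\Gamma$ be the linear mapping that overwrites the chain coordinates beyond the $b$th with the $b$th. By Proposition 2.3, there is $q^\circ\in\Pi_bQ$ such that $y:=\Gamma(x-q^\circ)$ satisfies $\langle F_\pm y,q'-q^\circ\rangle\le0$ for all $q'\in\Pi_bQ$. Put $q:=x-y$. Then $\Pi_bq=q^\circ$, and for $a>b$,

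$$|q[a]|=\big|x[a]-x[b]+q^\circ[b]\big|\le2\eta+2b\eta\le2a\eta.$$

So $q\in Q$. By (4.3), $F_\pm y=\Pi_bF_\pm y$. Hence $q$ fits $x$, and $\widetilde F_\pm x=F_\pm y$. Since $\Gamma\Pi_b=\Gamma$, the same $q^\circ$ and $y$ serve for $\Pi_bx$. This proves (4.5).

Let $x^\circ$ be the point of least norm in $X_1$. As $\eta\to0$, it tends to $(z^\circ,\dots,z^\circ,0)$. All chain coordinates with $l>M/2$ have index greater than $k$, and they carry the fraction $1/(2(M+1))$ of the squared norm of this limit. Also, $M+1\le5\max\{1,k/J\}$. We can therefore fix $\eta$ so small that every $y$ with $|y[a]|\le\eta$ for all $a>k$ satisfies

$$\|y-x^\circ\|^2\ge\frac{\|x^\circ\|^2}{4(M+1)}\ge\frac{\|x^\circ\|^2}{960}\min\Big\{1,\frac{\kappa^2}k\Big\}.\tag{4.6}$$

Multiply the norm of $\mathcal E$ by a constant so that $\|x^\circ\|=1$. This preserves firm nonexpansivity and (4.4)–(4.6).

*Step 4: the instance.* Let $O\colon\mathcal E\to H$ be a linear isometry of the following kind. On the free coordinate axes it is fixed in advance. It sends the unit vectors of the chain axes to $v_1,\dots,v_D$, a uniformly random orthonormal family in a fixed $D'$-dimensional subspace orthogonal to the images of the free axes. The number $D'$ is chosen in Step 5.

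Let $P$ be the projection onto $\{x:\|x\|\le2\}$, and define

$$T_\pm:=\tfrac12\big(\mathrm{Id}+(\mathrm{Id}-2O\widetilde F_\pm O^*)P\big).$$

These mappings are firmly nonexpansive by Proposition 2.1(i). Give $T_+$ to $\lfloor N/2\rfloor$ participants and $T_-$ to the others. Each group has at least $N/3$ members.

Both mappings fix $Ox^\circ$. If $T_\pm x=x$, then $\|x-Ox^\circ\|\le\|Px-Ox^\circ\|$, which forces $x=Px$. For $\|x\|\le2$, we have $x-T_\pm x=O\widetilde F_\pm O^*x$. It follows that

$$X=\{x:\|x\|\le2,\ O^*x\in X_1\},\qquad x^\star=Ox^\circ.$$

In particular, the instance is normalized, and $B\subset\{x:\|x\|\le2\}$. The projection onto $\{y:O^*y\in X_1\}$ is nonexpansive and fixes $x^\star$, so it maps $B$ into $B$, and hence into $X$. By (4.4),

$$d(x,X)^2=d(O^*x,X_1)^2\le24J\,r(x)^2\le\kappa^2r(x)^2\qquad(x\in B).$$

*Step 5: what the method can learn.* Values and gradients of the $f^{(i)}$ carry no information about $O$. Consider a modified run in which the requests of stage $b$ are answered by

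$$\tfrac12(\mathrm{Id}+P)-O\Pi_b\widetilde F_\pm\Pi_bO^*P$$

in place of $T_\pm$. This mapping depends on $v_1,\dots,v_b$ only. Regard the output as a request of stage $k+1$.

A point $y$ requested in stage $b$ of the modified run is a function of the seed and $v_1,\dots,v_{b-1}$. Conditionally on these, each $v_a$ with $a\ge b$ is uniform on the unit sphere of a space of dimension at least $D'-D$. Hence

$$\mathbb E\langle v_a,Py\rangle^2\le\frac4{D'-D}\qquad(a\ge b).$$

The coordinate $(O^*Py)[a]$ is a multiple of $\langle v_a,Py\rangle$ by a factor independent of $D'$. By Chebyshev's inequality and a union bound, the following event has probability at least $1/2$ when $D'$ is large: for every $b\le k+1$, every request $y$ of stage $b$, and every $a\ge b$, we have $|(O^*Py)[a]|\le\eta$.

On this event, (4.5) and induction on $b$ show that the modified run coincides with the true run. Furthermore,

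$$\|\hat x-x^\star\|\ge\|P\hat x-x^\star\|\ge\|O^*P\hat x-x^\circ\|,$$

and (4.6) applies to $O^*P\hat x$. The asserted bound therefore holds on average over $O$, and hence for some $O$. ∎

### 4.2. Lower bounds for fixed orders and local reshuffling

The next theorem shows that no tuning of step sizes in $(0,1/L]$ removes the larger factors under (R1) and (R2).

**Theorem 4.2.** *Let $\pi$ be balanced. Consider either* (R1) *with $n\ge m\ge8$, or* (R2) *with $p\ge4$ and $n\ge1$. There is a normalized instance in $\mathbb R^2$ that satisfies* (2.2) *with $\varepsilon=0$ and $\kappa^2=2^{16}n/\theta$, such that for all step sizes in $(0,1]$ and all outcomes of the shuffling,*

$$\|x_n-x^\star\|\ge\frac38,\qquad r(x_n)^2\ge2^{-19}\,\frac\theta n.$$

*Proof.* Put $w(\psi):=(\cos\psi,\sin\psi)$, $x_0:=w(0)$, and $f^{(i)}:=\frac12\|\cdot-x_0\|^2$. Each $T^{(i)}$ will be the projection onto a line $\mathbb Rw(\psi)$, which we call the line at angle $\psi$. It suffices to arrange that

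$$r(x)^2\ge2^{-16}\frac\theta n\|x\|^2\quad(x\in\mathbb R^2),\qquad\|x_n\|\ge\frac38.\tag{4.7}$$

The first inequality gives $X=\{0\}$, so the instance is then normalized. We use the following fact: for two lines through $0$ that meet at an angle $\psi\le\pi/2$, the squared distances from $x$ to them add up to at least $(1-\cos\psi)\|x\|^2\ge\psi^2\|x\|^2/4$.

*Rule* (R1). Put $\phi:=1/(2\sqrt{mn})$. In a string of length $\ell$, give the $j$th participant the angle $\phi_j:=\phi\min\{j,\ell-j\}$. Then $\phi_j\le m\phi\le1/2$ and $\phi_0=\phi_\ell=0$. An input $tw(\phi_{j-1})$ with $t\ge0$ produces the output $t'w(\phi_j)$, where

$$t'=(1-\lambda)t\cos(\phi_j-\phi_{j-1})+\lambda\cos\phi_j\ge\min\{t\cos\phi,1/2\}.$$

Every string ends on the positive horizontal axis. Induction therefore gives

$$\|x_n\|\ge\tfrac12(\cos\phi)^{2mn}\ge\tfrac12(1-mn\phi^2)=\tfrac38.$$

The strings of length $\ell\ge m/2$ contain at least $N/2$ participants. In such a string, put $q:=\lfloor\ell/4\rfloor\ge\ell/8$ and pair the places $j$ and $j+q$ for $j=1,\dots,q$. This gives at least $N/16$ disjoint pairs in all, each with an angle of at least $m\phi/16$ between its lines. Hence $r(x)^2\ge2^{-14}m^2\phi^2\|x\|^2$, which proves (4.7).

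*Rule* (R2). Each string contains at most $N/2$ participants. We can thus divide the strings into two groups, each containing at least $N/4$ participants. Give the two groups the angles $\phi$ and $-\phi$, where $\phi^2:=1/(5n)$. Then $r(x)^2\ge\phi^2\|x\|^2/4$.

All iterates stay in the convex sector $\{tw(\psi):0\le t\le1,\ |\psi|\le\phi\}$. Let $t_j$ be the first coordinate of $x_j$. In round $j$, a string with angle $\pm\phi$ ends at $t'w(\pm\phi)$, where $t'$ is a convex combination of $\langle x_j,w(\pm\phi)\rangle$ and $\cos\phi$. Both numbers are at least $t_j\cos2\phi$. Thus

$$t_{j+1}\ge t_j\cos\phi\cos2\phi\ge\big(1-\tfrac52\phi^2\big)t_j.$$

So $t_n\ge1/2$, which proves (4.7). ∎

Letting $n$ grow in Theorem 4.2 shows that, in either part of Theorem 3.2, the factor $\theta$ for (R1) or (R2) cannot be lowered by more than an absolute constant.

## 5. Conclusion and future work

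Under (A1) and (A2), the combined broadcast and incremental method converges strongly for every sequence of schedules and all vanishing, nonsummable step sizes. Under the assumptions of [9] on the data, with balanced strings and a linear error bound, the processing order determines its worst-case speed. The factors are $m$ for a fixed order, $1$ for local reshuffling, and $1/m$ for global reshuffling. With global reshuffling and $n\ge m/\kappa^2$, no method with the same number of stages does better on normalized instances in infinite dimensions, up to an absolute constant.

Three questions remain. Theorem 4.1 concerns linear error bounds, and we have not shown that the exponents in Remark 3.1 are optimal among all methods. We have not optimized the last term of (3.1), which can dominate when $n<m/\kappa^2$. Finally, Theorem 3.2(ii) under (R3) concerns the participants' outputs, and we do not know whether the same residual bound holds for $x_n$.
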